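# THE OPTIMAL HÖLDER EXPONENT OF RETRACTIONS ONTO CONVEX SETS IN UMD BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how regular a retraction onto a closed convex set can be made. Let $E$ be an infinite-dimensional real Banach space with type index $p_E$ and cotype index $q_E$. We construct a closed subspace onto which no retraction is Hölder on the unit ball with exponent greater than $p_E/q_E$. If $E$ is a UMD space, every smaller exponent is available, on bounded sets, for all closed convex sets. If $E$ is also 2-uniformly convex, an exponent $\theta\in(1/2,1]$ is available if and only if $E$ has type $2\theta$. In $L_p$, $1<p<2$, the best exponent is $p/2$, and it drops to $p-1$ for relatively nonexpansive retractions.

**Keywords.** Generalized projection; Hölder retraction; Metric projection; Relatively nonexpansive map; Type and cotype.

**2020 Mathematics Subject Classification.** 46B80, 46B07, 47H09, 41A65.

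## 1. Introduction

Throughout, $E$ is an infinite-dimensional real Banach space and $C\subset E$ is nonempty, closed and convex. For $\theta\in(0,1]$, we call

- a map $R:E\to C$ a *retraction* if $Rx=x$ for all $x\in C$;
- the set $C$ a *$\theta$-Hölder retract* if some retraction onto $C$ is $\theta$-Hölder on every bounded subset of $E$.

The modulus of continuity of $R$ on the unit ball is
$$\omega_R(t)=\sup\{\|Rx-Ry\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\le t\}.$$

Projection methods for variational inequalities apply a retraction at every step. Chidume, Adamu and Okereke [5] work in uniformly smooth, 2-uniformly convex spaces and use the generalized projection $\Pi_C$ of Alber [1]. Their Lemma 2.11, credited there to Chidume and Otubo, is the estimate
$$\|\Pi_Cx-\Pi_Cy\|\le c_2^{-1}\|Jx-Jy\|,\tag{1.1}$$
where $J$ is the normalized duality map and $c_2>0$ depends only on $E$. Thus $\Pi_C$ inherits the continuity of $J$ (see [5, Remark 2.2]). In their model spaces $L_p$, $\ell_p$ and $W^{m,p}$, $1<p\le2$, this makes every closed convex set a $(p-1)$-Hölder retract.

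**Question.** How much of this loss of regularity is due to $\Pi_C$, and how much is forced on every retraction by the space?

The Lipschitz case is classical. By Lindenstrauss [9], a reflexive subspace that is a Lipschitz retract is complemented. By Lindenstrauss and Tzafriri [10], a space in which all closed subspaces are complemented is isomorphic to a Hilbert space. Hölder estimates for the metric projection go back to Björnestål [4] (see also [3, Chapter 2]), but they do not exclude better retractions. Quotients of type and cotype exponents occur in two other problems on maps between $L_p$ spaces: approximation by Hölder maps (Tsar'kov [20]) and extension of Hölder maps from arbitrary subsets (Naor [14], building on Ball [2]).

Let $p_E$ be the supremum of the types of $E$ and $q_E$ the infimum of its cotypes. We show that the exponent $p_E/q_E$ cannot be exceeded in any space (Theorem 3.1). When $p_E>1$, attaining it forces type $p_E$ if $p_E<2$, and cotype $q_E$ if $q_E>2$ (Theorem 3.2). Ball's method gives the converse in UMD spaces. In particular, we determine all admissible exponents, including the endpoint, in every 2-uniformly convex UMD space.

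## 2. Preliminaries

We write $\varepsilon_i$ for independent random signs, $\gamma_i$ for independent standard Gaussian variables, and $r'$ for the conjugate exponent of $r$. The vector $\varepsilon^{(i)}$ is $\varepsilon$ with its $i$-th sign reversed. For a finite family $(y_i)$, put
$$\operatorname{rad}(y_i)=\Big(\mathbb E\Big\|\sum_i\varepsilon_iy_i\Big\|^2\Big)^{1/2}.$$

**Definition 2.1.** The space $E$ has *type* $p\in[1,2]$ if $\operatorname{rad}(y_i)\le K(\sum\|y_i\|^p)^{1/p}$ for some $K$ and all finite families. It has *cotype* $q\in[2,\infty]$ if $(\sum\|y_i\|^q)^{1/q}\le K\operatorname{rad}(y_i)$. It is a *UMD space* if martingale differences are unconditional in $L_2(E)$.

We refer to [8] for these notions, for the Kahane–Khintchine inequalities, and for the following comparison. If $\eta_i$ are independent, have mean zero and satisfy $|\eta_i|\le b$, then
$$\mathbb E\Big\|\sum\eta_iy_i\Big\|\le b\,\mathbb E\Big\|\sum\varepsilon_iy_i\Big\|\le b\sqrt{\pi/2}\;\mathbb E\Big\|\sum\gamma_iy_i\Big\|.\tag{2.1}$$
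Subspaces of finite codimension are always taken to be closed.

**Lemma 2.1** (Mazur's construction; see [11, Section 1.a]).

(1) *For every finite-dimensional $X\subset E$ there is a subspace $E_1$ of finite codimension such that $\max\{\|x\|,\|z\|\}\le3\|x+z\|$ for $x\in X$, $z\in E_1$.*

(2) *Let $\mathcal F_1,\mathcal F_2,\dots$ be families of finite-dimensional subspaces, and suppose that every subspace of finite codimension contains a member of each family. Then one can choose $F_k\in\mathcal F_k$ forming a Schauder decomposition of their closed span, with coordinate projections of norm at most $4$.*

**Lemma 2.2** (Maurey and Pisier [12]). *Every subspace of finite codimension in $E$ contains $2$-isomorphic copies of $\ell_{p_E}^n$ and $\ell_{q_E}^n$ for all $n$. If $p_E>1$, then $q_E<\infty$.*

The next lemma is the dual form of the $K$-convexity theorem.

**Lemma 2.3** (Pisier [17]). *If $p_E>1$, there is a constant $K$ with the following property. Let $X$ be a finite-dimensional subspace of $E$, or the dual of one. If $\xi_i\in X^*$ satisfy $\sum\langle y_i,\xi_i\rangle\le\mathbb E\|\sum\gamma_iy_i\|$ for all $y_i\in X$, then $\operatorname{rad}(\xi_i)\le K$.*

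**Lemma 2.4** (Pisier [16]; see also [8, Chapter 4]). *Let $1<s\le2\le r<\infty$, and let $M_n=d_0+\dots+d_n$ range over all $E$-valued martingales.*

(1) *$E$ has an equivalent $s$-uniformly smooth norm if and only if $\mathbb E\|M_n\|^s\le K\sum_k\mathbb E\|d_k\|^s$ for some $K$.*

(2) *$E$ has an equivalent $r$-uniformly convex norm if and only if $\sum_k\mathbb E\|d_k\|^r\le K\,\mathbb E\|M_n\|^r$ for some $K$.*

(3) *Uniformly convex spaces and UMD spaces have $p_E>1$. In a UMD space, type $s$ implies the inequality in (1), and cotype $r$ implies the inequality in (2).*

We now prove our two tools. The first attaches to an extremal family for type $r<2$ a system of functionals that can replace a biorthogonal system.

**Lemma 2.5.** *Let $X\ne\{0\}$ be finite-dimensional, $1<r<2$, $n\ge1$, and*
$$\tau=\max\Big\{\mathbb E\Big\|\sum_{i=1}^n\gamma_iy_i\Big\|:\ y_i\in X,\ \sum_{i=1}^n\|y_i\|^r\le1\Big\}.$$
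*There are finite families $x_i\in X$, $\xi_i\in X^*$ and $w_i>0$, with $\sum w_i\le8$, such that*

(a) $\mathbb E\|\sum\gamma_ix_i\|=1$ *and* $\|x_i\|\le w_i^{1/r}/\tau$;

(b) $\sum_i\langle x_i,\xi_i\rangle\ge\frac1r-\frac12$;

(c) $\sum_i\langle y_i,\xi_i\rangle\le3\,\mathbb E\|\sum\gamma_iy_i\|$ *for all* $y_i\in X$;

(d) $(\sum_j\langle x_j,\xi_i\rangle^2)^{1/2}\le w_i$ *for every* $i$.

*Proof.* Divide a maximizing family by $\tau$ and discard its zero vectors. The resulting family $(x_i)$ has $\mathbb E\|\sum\gamma_ix_i\|=1$, and the numbers $v_i=\tau^r\|x_i\|^r$ have sum $1$.

Put $f(\gamma)=\|\sum\gamma_ix_i\|$. Choose, in a Borel way, a subgradient $\xi(\gamma)$ of the norm at $\sum\gamma_ix_i$. Then $\|\xi(\gamma)\|\le1$ and $\partial_if=\langle x_i,\xi(\gamma)\rangle$ almost everywhere.

Let $\psi$ be the standard Gaussian density, and define
$$m(t)=\operatorname{sgn}(t)\frac{\mathbb P(\gamma_1>|t|)}{\psi(t)},\qquad h(t)=m(t)-\frac t2,\qquad k(t)=\frac12-t\,m(t).$$
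The usual Gaussian tail bounds give $|m|\le\sqrt{\pi/2}$ and $|k|\le1/2$. Direct calculation gives $(k\psi)'=-h\psi$ away from $0$, and $\mathbb Ek(\gamma_1)=0$. By Fubini's theorem, every Lipschitz $F:\mathbb R\to\mathbb R$ satisfies
$$\mathbb E[m(\gamma_1)F'(\gamma_1)]=\mathbb EF(\gamma_1)-F(0).\tag{2.2}$$
Set $\xi_i=\mathbb E[h(\gamma_i)\xi(\gamma)]$.

By the definition of $\tau$,
$$\mathbb E\Big\|\sum_{j\ne i}\gamma_jx_j\Big\|\le(1-v_i)^{1/r}\le1-\frac{v_i}r.$$
Hence (2.2) yields $\mathbb E[m(\gamma_i)\partial_if]\ge v_i/r$. Summing over $i$ and using $\sum\gamma_i\partial_if=f$, we obtain (b).

Next, (2.1) gives
$$\sum\langle y_i,\xi_i\rangle\le\mathbb E\Big\|\sum h(\gamma_i)y_i\Big\|\le\Big(\frac\pi2+\frac12\Big)\mathbb E\Big\|\sum\gamma_iy_i\Big\|,$$
which proves (c). Taking $y_i=\pm x_i$, we also get $\sum|\langle x_i,\xi_i\rangle|\le3$.

For $j\ne i$, integrate by parts first in $\gamma_j$ and then in $\gamma_i$:
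$$\langle x_j,\xi_i\rangle=\mathbb E[h(\gamma_i)\partial_jf]=\mathbb E[h(\gamma_i)\gamma_jf]=\mathbb E[k(\gamma_i)\gamma_j\partial_if].$$
Let $\rho_i=(\sum_{j\ne i}\langle x_j,\xi_i\rangle^2)^{1/2}$, and write $\rho_i=\sum_{j\ne i}c_{ij}\langle x_j,\xi_i\rangle$ with $\sum_jc_{ij}^2\le1$. Let $I$ be a uniformly random set of indices, independent of $\gamma$. For $i\ne j$, the event $\{i\in I,\ j\notin I\}$ has probability $1/4$. Therefore
$$\sum_i\rho_i\le\mathbb E\Big\|\sum_{i\ne j}c_{ij}k(\gamma_i)\gamma_jx_i\Big\|\le4\,\mathbb E\Big\|\sum_{i\in I}k(\gamma_i)\alpha_ix_i\Big\|,\qquad\alpha_i=\sum_{j\notin I}c_{ij}\gamma_j.$$
Condition on $I$ and $(\gamma_j)_{j\notin I}$. Since $k(\gamma_i)$ has mean zero, (2.1) and the definition of $\tau$ give
$$\sum_i\rho_i\le4\,\mathbb E\Big(\sum_{i\in I}|\alpha_i|^rv_i\Big)^{1/r}\le4.$$
The last step uses Jensen's inequality and the fact that each $\alpha_i$ has variance at most $1$. The weights $w_i=v_i+|\langle x_i,\xi_i\rangle|+\rho_i$ now satisfy (a), (d) and $\sum w_i\le8$. □

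The second tool concerns retractions that satisfy
$$\|Rv-Rv'\|\le H\max\{\|v\|,\|v'\|\}^{1-\theta}\|v-v'\|^\theta,\qquad v,v'\in E.\tag{2.3}$$

**Lemma 2.6.** *Let $X,Z\subset E$ be finite-dimensional, with $\max\{\|x\|,\|z\|\}\le3\|x+z\|$ for $x\in X$, $z\in Z$. Let $T:X\to Z$ be linear and $\sigma\in(0,1]$. Suppose that a retraction $R$ onto $\{x+\sigma Tx:x\in X\}$ satisfies (2.3). If $x_i\in X$, $\zeta_i\in Z^*$ and $K\ge1$ satisfy*
$$\operatorname{rad}(x_i)\le K,\qquad\operatorname{rad}(Tx_i)\le K,\qquad\operatorname{rad}(T^*\zeta_i)\le K,$$
*then*
$$\sum_i\langle Tx_i,\zeta_i\rangle\le6HK^2\sigma^\theta+\frac{3HK}{\sigma}\sum_i\|\zeta_i\|\,\|x_i\|^\theta.$$

*Proof.* Put $u=u(\varepsilon)=\sum\varepsilon_ix_i$, and write $Ru=a+\sigma Ta$ with $a=a(\varepsilon)\in X$. Since $R$ fixes $u+\sigma Tu$, inequality (2.3) gives
$$\|a-u\|\le3H\sigma^\theta(\|u\|+\|Tu\|).$$
By the Cauchy–Schwarz inequality,
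$$\sum_i\langle Tx_i,\zeta_i\rangle=\mathbb E\Big\langle u,\sum_i\varepsilon_iT^*\zeta_i\Big\rangle\le6HK^2\sigma^\theta+\sum_i\mathbb E\,\varepsilon_i\langle Ta,\zeta_i\rangle.$$
Applying (2.3) to $u(\varepsilon)$ and $u(\varepsilon^{(i)})$, we find
$$\mathbb E\,\varepsilon_i\langle Ta,\zeta_i\rangle\le\frac{\|\zeta_i\|}2\,\mathbb E\|Ta(\varepsilon)-Ta(\varepsilon^{(i)})\|\le\frac{3H\|\zeta_i\|}{2\sigma}(2K)^{1-\theta}(2\|x_i\|)^\theta.$$
Summation over $i$ gives the result. □

## 3. Main Results

### 3.1. A subspace on which all retractions lose regularity

**Theorem 3.1.** *Every infinite-dimensional real Banach space $E$ has a closed subspace $Y$ with the following property. For each retraction $R:E\to Y$ there is $c>0$ such that*
$$\omega_R(t)\ge c\,t^{p_E/q_E},\qquad0<t\le1.$$
*In particular, if $q_E=\infty$, no retraction onto $Y$ is uniformly continuous on the unit ball.*

*Proof.* Write $p=p_E$ and $q=q_E$. For $a\in\mathbb R^n$, let $|a|_p$ and $|a|_q$ be the norms with respect to the uniform probability on $\{1,\dots,n\}$.

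**Step 1.** We construct $Y$.

Enumerate as $(n_k,\sigma_k)$ all pairs $(n,\sigma)$ with $n$ and $1/\sigma$ positive integers. By Lemmas 2.1 and 2.2, some closed subspace of $E$ has a decomposition $X_1,Z_1,X_2,Z_2,\dots$ with coordinate projections of norm at most $4$, in which $X_k$ and $Z_k$ have bases $(x_i^k)_{i\le n_k}$ and $(z_i^k)_{i\le n_k}$ satisfying
$$\tfrac14|a|_p\le\Big\|\sum a_ix_i^k\Big\|\le\tfrac12|a|_p,\qquad\tfrac14|a|_q\le\Big\|\sum a_iz_i^k\Big\|\le\tfrac12|a|_q.$$
Let $Y$ be the closed span of all vectors $x_i^k+\sigma_kz_i^k$. The component in $X_k\oplus Z_k$ of any element of $Y$ has the form $\sum a_i(x_i^k+\sigma_kz_i^k)$.

**Step 2.** We estimate a retraction $R$ onto $Y$.

We may assume that $\omega_R(t)\to0$ as $t\to0$, since otherwise there is nothing to prove. Fix $\sigma$, the reciprocal of a positive integer, with $\omega_R(\sigma)\le1/32$. Given $n$, choose $k$ with $(n_k,\sigma_k)=(n,\sigma)$, and omit the superscript $k$.

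The points $u(\varepsilon)=\sum\varepsilon_ix_i$ and $y(\varepsilon)=\sum\varepsilon_i(x_i+\sigma z_i)$ lie in the unit ball, at distance at most $\sigma$ from each other. Let $\sum a_i(\varepsilon)(x_i+\sigma z_i)$ be the component of $Ru(\varepsilon)$ in $X_k\oplus Z_k$. Since $R$ fixes $y(\varepsilon)$, projecting $Ru-Ry$ onto $X_k$ gives
$$|a(\varepsilon)-\varepsilon|_p\le16\,\omega_R(\sigma)\le\tfrac12.$$
Hence $\frac1n\sum_i\mathbb E\,\varepsilon_ia_i(\varepsilon)\ge\frac12$. So there are $i$ and $\varepsilon$ with $|a_i(\varepsilon)-a_i(\varepsilon^{(i)})|\ge1$.

We have $\|u(\varepsilon)-u(\varepsilon^{(i)})\|\le n^{-1/p}$. Projecting $Ru(\varepsilon)-Ru(\varepsilon^{(i)})$ onto $Z_k$ therefore gives
$$\tfrac14\sigma n^{-1/q}\le4\,\omega_R(n^{-1/p}).$$
Taking $n=\lceil t^{-p}\rceil$ finishes the proof. □

### 3.2. The critical exponent

**Theorem 3.2.** *Let $p_E>1$ and $\theta=p_E/q_E$. Suppose that every closed subspace of $E$ is a $\theta$-Hölder retract.*

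(i) *If $p_E<2$, then $E$ has type $p_E$.*

(ii) *If $q_E>2$, then $E$ has cotype $q_E$.*

*Proof.* Write $p=p_E$ and $q=q_E<\infty$.

**Step 1.** We find a subspace $E_0$ of finite codimension and a constant $H$ such that every finite-dimensional subspace of $E_0$ admits a retraction satisfying (2.3).

Suppose that no such pair exists. Lemma 2.1(2) then gives finite-dimensional subspaces $Y_k$ decomposing their closed span $Y$, such that $Y_k$ admits no retraction satisfying (2.3) with $H=k$.

By hypothesis, some retraction $R_0$ onto $Y$ is $\theta$-Hölder on the unit ball, say with constant $H_0$. Put $Rv=\|v\|R_0(v/\|v\|)$ and $R0=0$. This is again a retraction onto $Y$. For $\|v\|\ge\|v'\|$,
$$\|Rv-Rv'\|\le H_0\|v-v'\|+2^\theta H_0\|v\|^{1-\theta}\|v-v'\|^\theta,$$
so $R$ satisfies (2.3) with $H=3H_0$. Composing $R$ with the coordinate projection onto $Y_k$ gives a contradiction for $k\ge12H_0$.

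In the next two steps, the constants $K,K'$ depend only on $E$ and $H$. We identify $\ell_p^m$ and $\ell_q^m$ with their $2$-isomorphic copies, which affects only these constants.

**Step 2.** We prove (i).

Let $X\subset E_0$ be nonzero and finite-dimensional, and let $n\ge1$. Lemma 2.5 with $r=p$ gives $\tau$ and $(x_i,\xi_i,w_i)_{i\le m}$. By Lemmas 2.1(1) and 2.2, there is a copy $Z\subset E_0$ of $\ell_q^m$ such that the pair $X,Z$ is as in Lemma 2.6. Define
$$Tx=\big(w_i^{-1/q'}\langle x,\xi_i\rangle\big)_{i\le m},\qquad\zeta_i=w_i^{1/q'}e_i^*.$$
Then $T^*\zeta_i=\xi_i$. Property (a), with (2.1) and Kahane's inequality, gives $\operatorname{rad}(x_i)\le K$. Property (c) and Lemma 2.3 give $\operatorname{rad}(T^*\zeta_i)\le K$. By Khintchine's inequality and (d),
$$\mathbb E\Big\|\sum_j\varepsilon_jTx_j\Big\|_q^q\le K\sum_iw_i^{-q/q'}w_i^q=K\sum_iw_i\le8K,$$
so $\operatorname{rad}(Tx_i)$ is bounded as well. Finally, since $\theta/p=1/q$,
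$$\sum_i\|\zeta_i\|\,\|x_i\|^\theta\le\tau^{-\theta}\sum_iw_i^{1/q'+1/q}\le8\tau^{-\theta}.$$
Lemma 2.6 and (b) now give
$$\frac1p-\frac12\le K'\big(\sigma^\theta+\sigma^{-1}\tau^{-\theta}\big),\qquad0<\sigma\le1.$$
Fixing a sufficiently small $\sigma$, we obtain a bound on $\tau$ that is independent of $X$ and $n$. By (2.1) and Kahane's inequality, $E_0$ has type $p$. Hence so does $E$.

**Step 3.** We prove (ii).

Let $Z\subset E_0$ be nonzero and finite-dimensional, and let $n\ge1$. Apply Lemma 2.5 to $Z^*$ with $r=q'\in(1,2)$. Together with Lemma 2.3, it gives $\tau$, weights $w_i$, and vectors $\zeta_i\in Z^*$, $z_i\in Z$, $i\le m$, with $\operatorname{rad}(z_i)\le K$ and
$$\|\zeta_i\|\le\frac{w_i^{1/q'}}\tau,\qquad\sum_i\langle z_i,\zeta_i\rangle\ge\frac1{q'}-\frac12,\qquad\Big(\sum_j\langle z_i,\zeta_j\rangle^2\Big)^{1/2}\le w_i.$$
Choose a copy $X\subset E_0$ of $\ell_p^m$ such that $X,Z$ are as in Lemma 2.6. Put $x_i=w_i^{1/p}e_i$, and define $T$ by $Tx_i=z_i$.

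Then $\operatorname{rad}(x_i)$ and $\operatorname{rad}(Tx_i)$ are bounded. So is $\operatorname{rad}(T^*\zeta_i)$, because $T^*\zeta=(w_i^{-1/p}\langle z_i,\zeta\rangle)_i$ and
$$\mathbb E\Big\|\sum_j\varepsilon_jT^*\zeta_j\Big\|_{p'}^{p'}\le K\sum_iw_i^{-p'/p}w_i^{p'}\le8K.$$
Moreover, $\sum\|\zeta_i\|\|x_i\|^\theta\le8/\tau$. Lemma 2.6 gives
$$\frac1{q'}-\frac12\le K'\big(\sigma^\theta+\sigma^{-1}\tau^{-1}\big),\qquad0<\sigma\le1.$$
Again $\tau$ is bounded, so the spaces $Z^*$ have type $q'$ with a common constant. By duality, the spaces $Z$ have cotype $q$ with a common constant. Thus $E_0$, and hence $E$, has cotype $q$. □

### 3.3. Existence of retractions and the optimal exponent

The next theorem can be derived from Ball's extension theory [2], as developed in [13, 15], and we claim no novelty for its method. We give a direct proof, using Ball's duality argument and the forward–backward martingale decomposition employed by Naor, Peres, Schramm and Sheffield [15].

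**Theorem 3.3.** *Let $1<s\le2\le r<\infty$. Suppose that $E$ has an equivalent $s$-uniformly smooth norm and a possibly different equivalent $r$-uniformly convex norm. Then every nonempty closed convex set $C\subset E$ is an $(s/r)$-Hölder retract.*

*Proof.* In Steps 1 and 2 we assume that $C$ is bounded. Constants depend only on $E$, $s$, $r$ and $\operatorname{diam}C$.

**Step 1.** We prove an averaged estimate on finite sets.

Let $S\subset E$ be finite, with $S_0=S\cap C\ne\emptyset$. Let $b_{xy}=b_{yx}>0$, $x,y\in S$, have sum $1$, and put $\pi(x)=\sum_yb_{xy}$. Consider the Markov chain $(U_t)$ with transition probabilities $b_{xy}/\pi(x)$, started from $\pi$ conditioned on $S_0$. Let $\nu$ be the first time $t\ge1$ at which $U_t\in S_0$.

By symmetry of $b$, the path $(U_0,\dots,U_\nu)$ has the same law as its reversal. For every function $F$ on $S\times S$, Kac's return formula gives
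$$\mathbb E\sum_{t<\nu}F(U_t,U_{t+1})=\frac1{\pi(S_0)}\sum_{x,y}b_{xy}F(x,y).\tag{3.1}$$

For $x\in S$, let $Rx$ be the expected position at which the chain started from $x$ first meets $S_0$, time $0$ included. Then $R$ fixes $S_0$ and takes values in $\operatorname{conv}S_0$. The process $(RU_{t\wedge\nu}-U_0)_{t\ge1}$ is a bounded martingale with limit $U_\nu-U_0$. By Lemma 2.4(2) and the boundedness of $C$,
$$\mathbb E\sum_{t<\nu}\|RU_{t+1}-RU_t\|^r\le K_1\,\mathbb E\|U_\nu-U_0\|^s.\tag{3.2}$$

Let $L(x)$ be the expected increment of the chain at $x$, and put
$$M=\sum_{t=1}^{\nu-1}\big(U_{t+1}-U_t-L(U_t)\big).$$
Let $M'$ be the same expression for the reversed path. Then $M'$ has the law of $M$, and
$$2(U_\nu-U_0)=M-M'+(U_1-U_0)+(U_\nu-U_{\nu-1}).$$
Since $M$ is a sum of martingale differences, Lemma 2.4(1) and Fatou's lemma give
$$\mathbb E\|U_\nu-U_0\|^s\le K_2\,\mathbb E\sum_{t<\nu}\|U_{t+1}-U_t\|^s.$$
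Combining this with (3.1) and (3.2), and putting $K=K_1K_2$, we obtain
$$\sum_{x,y}b_{xy}\big(\|Rx-Ry\|^r-K\|x-y\|^s\big)\le0.\tag{3.3}$$

**Step 2.** We pass to a retraction on $E$.

The maps $S\to\operatorname{conv}S_0$ that fix $S_0$ form a compact convex set. The left side of (3.3) is continuous, convex in $R$ and linear in $b$. By continuity, its minimum over $R$ is nonpositive also when some weights vanish. The minimax theorem yields a single map $R_S$ with
$$\|R_Sx-R_Sy\|^r\le K\|x-y\|^s,\qquad x,y\in S.$$
The space $E$ is reflexive, so $C$ is weakly compact. As $S$ increases, a subnet of $(R_S)$ converges weakly at every point. By weak lower semicontinuity of the norm, the limit is an $(s/r)$-Hölder retraction onto $C$.

**Step 3.** We treat unbounded sets.

Assume $0\in C$, and let $R_k$ be the retraction just constructed onto $\{x\in C:\|x\|\le2^k\}$. Take a locally finite Lipschitz partition of unity $(\chi_k)_{k\ge1}$ on $[0,\infty)$, with $\chi_k$ supported in $[0,2^k]$. Then $Rx=\sum_k\chi_k(\|x\|)R_kx$ takes values in $C$, fixes $C$, and is $(s/r)$-Hölder on bounded sets. □

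We call $\theta\in(0,1]$ *admissible* for $E$ if every nonempty closed convex subset of $E$ is a $\theta$-Hölder retract.

**Corollary 3.1.** *Let $E$ be an infinite-dimensional UMD space.*

(i) *Every $\theta<p_E/q_E$ is admissible, and no $\theta>p_E/q_E$ is admissible.*

(ii) *Suppose that $p_E<2$ or $E$ has type $2$, and that $q_E>2$ or $E$ has cotype $2$. Then $p_E/q_E$ is admissible if and only if $E$ has type $p_E$ and cotype $q_E$.*

*Proof.* If $E$ has type $s>1$ and cotype $r<\infty$, then $s/r$ is admissible by Lemma 2.4 and Theorem 3.3. So is every smaller exponent. The necessary conditions are Theorems 3.1 and 3.2. □

**Corollary 3.2.** *Let $E$ be 2-uniformly convex and $\theta\in(1/2,1]$. If $\theta$ is admissible, then $E$ has type $2\theta$. The converse holds if $E$ is a UMD space.*

*Proof.* Here $E$ has cotype $2$ and $p_E>1$. Theorem 3.1 gives $2\theta\le p_E$, and strict inequality already implies type $2\theta$. If $2\theta=p_E<2$, apply Theorem 3.2(i).

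If $\theta=1$, the homogenization in Step 1 of Theorem 3.2 makes every closed subspace a Lipschitz retract of $E$. Since $E$ is reflexive, it is then isomorphic to a Hilbert space by [9, 10].

The converse follows from Lemma 2.4 and Theorem 3.3. □

**Corollary 3.3.** *Let $1<p<\infty$, and let $E$ be $\ell_p$, an infinite-dimensional $L_p$ space, or $W^{m,p}(\Omega)$ with norm $(\sum_{|\alpha|\le m}\|D^\alpha f\|_p^p)^{1/p}$. The largest admissible exponent is*
$$\theta_p=\min\{p/2,\ 2/p\}.$$
*It is attained by the metric projection. For some closed subspace, every retraction satisfies $\omega_R(t)\ge c_Rt^{\theta_p}$ on $(0,1]$, with $c_R>0$.*

*Proof.* Each of these spaces embeds isometrically in an $L_p$ space and contains $\ell_p$. Its norm is therefore $s$-uniformly smooth and $r$-uniformly convex, with $s=p_E=\min\{p,2\}$ and $r=q_E=\max\{p,2\}$. Theorem 3.1 gives the lower bound.

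We recall the known estimate for the metric projection $P$ onto $C$. Put $v=x-Px$, $v'=y-Py$, $z=(v+v')/2$ and $e=(y-x)/2$. Since $(Px+Py)/2\in C$, we have $\|v\|\le\|z-e\|$ and $\|v'\|\le\|z+e\|$. For $x,y$ in a bounded set, uniform convexity and uniform smoothness give
$$c\|v-v'\|^r\le\|v\|^2+\|v'\|^2-2\|z\|^2\le\|z-e\|^2+\|z+e\|^2-2\|z\|^2\le K\|e\|^s.$$
Thus $P$ is $(s/r)$-Hölder on bounded sets, and $s/r=\theta_p$. □

**Remark 3.1.** These results relate to earlier work as follows.

(1) Estimate (1.1) and the estimates in [3, 4] concern particular projections. Theorem 3.1 concerns all retractions. Corollary 3.3 shows that, in $L_p$, no construction improves the worst-case order of continuity of the metric projection.

(2) The theorems in [9, 10] concern $\theta=1$. In 2-uniformly convex UMD spaces, Corollary 3.2 extends their characterization to all $\theta\in(1/2,1]$.

(3) The obstructions in [14, 20] involve nonlinear maps chosen for the purpose. Here the map to be extended is the identity of a linear subspace.

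(4) Several devices in our proofs are borrowed. Graph subspaces occur in [10] and in Rosenthal [18], reversing one sign on a cube goes back to Enflo [7], and the gluing in Step 1 of Theorem 3.2 follows Davis, Dean and Singer [6]. Lemma 2.5 is related in spirit to Talagrand's theorem [19] that type and infratype coincide below $2$. To our knowledge, this lemma and Theorems 3.1 and 3.2 are new.

## 4. Illustrations

The first example shows that the exponent given by (1.1) is the price of relative nonexpansiveness.

**Example 4.1.** Let $E$ be as in Corollary 3.3, with $1<p<2$, and let $\phi(u,x)=\|u\|^2-2\langle u,Jx\rangle+\|x\|^2$. Take disjointly supported unit vectors $e_1,e_2$, and put $e=2^{-1/p}(e_1+e_2)$ and $C=\mathbb Re$.

A relatively nonexpansive retraction $S$ onto $C$ satisfies $\phi(\lambda e,Sx)\le\phi(\lambda e,x)$ for all real $\lambda$. Letting $\lambda\to\pm\infty$ gives $\langle e,JSx\rangle=\langle e,Jx\rangle$. Hence $Sx=\langle e,Jx\rangle e=\Pi_Cx$. For $x_t=e_1+te_2$ with $t\ge0$,
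$$Sx_t=2^{-1/p}(1+t^p)^{(2-p)/p}(1+t^{p-1})\,e,$$
and so $\|Sx_t-Sx_0\|\ge2^{-1/p}t^{p-1}$.

Together with (1.1), this shows that the best exponent for relatively nonexpansive retractions is $p-1$. It is strictly smaller than the best exponent $p/2$ for arbitrary retractions.

The second example shows that the critical exponent need not be attained.

**Example 4.2.** Let $1<p_1<p_2<\cdots$ converge to $p<2$. Choose integers $n_k$ with $n_k^{1/p_k-1/p}\to\infty$, and let $E=(\bigoplus_k\ell_{p_k}^{n_k})_{\ell_2}$.

The summands are 2-uniformly convex, $p_1$-uniformly smooth and UMD with common constants, so $E$ has these three properties. It has every type less than $p$. The unit vector bases of the summands show that it fails type $p$. By Corollary 3.1, the admissible exponents of $E$ form the interval $(0,p/2)$, whereas those of $\ell_p$ form $(0,p/2]$.

## 5. Conclusion

In an infinite-dimensional UMD space, the supremum of the admissible Hölder exponents is $p_E/q_E$. In the model spaces of [5], with $1<p<2$, the loss from $1$ to $p/2$ is forced by the space, and the further loss to $p-1$ is forced by relative nonexpansiveness.

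We have not determined the exact exponent in general superreflexive spaces, where Theorems 3.1 and 3.3 may leave a gap. Nor have we decided whether the critical exponent can be admissible when exactly one of $p_E$, $q_E$ equals $2$ and that index is not attained.

## References

[1] Ya. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, Lecture Notes Pure Appl. Math. 178 (1996), 15–50.

[2] K. Ball, Markov chains, Riesz transforms and Lipschitz maps, Geom. Funct. Anal. 2 (1992), 137–172.

[3] Y. Benyamini, J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, Amer. Math. Soc., Providence, 2000.

[4] B.O. Björnestål, Local Lipschitz continuity of the metric projection operator, Banach Center Publ. 4 (1979), 43–53.

[5] C.E. Chidume, A. Adamu, L.C. Okereke, A Krasnoselskii-type algorithm for approximating solutions of variational inequality problems and convex feasibility problems, J. Nonlinear Var. Anal. 2 (2018), 203–218.

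[6] W.J. Davis, D.W. Dean, I. Singer, Complemented subspaces and Λ systems in Banach spaces, Israel J. Math. 6 (1968), 303–309.

[7] P. Enflo, On the nonexistence of uniform homeomorphisms between $L_p$-spaces, Ark. Mat. 8 (1969), 103–105.

[8] T. Hytönen, J. van Neerven, M. Veraar, L. Weis, Analysis in Banach Spaces, Vols. I and II, Springer, Cham, 2016 and 2017.

[9] J. Lindenstrauss, On nonlinear projections in Banach spaces, Michigan Math. J. 11 (1964), 263–287.

[10] J. Lindenstrauss, L. Tzafriri, On the complemented subspaces problem, Israel J. Math. 9 (1971), 263–269.

[11] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces I, Springer, Berlin, 1977.

[12] B. Maurey, G. Pisier, Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, Studia Math. 58 (1976), 45–90.

[13] M. Mendel, A. Naor, Spectral calculus and Lipschitz extension for barycentric metric spaces, Anal. Geom. Metr. Spaces 1 (2013), 163–199.

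[14] A. Naor, A phase transition phenomenon between the isometric and isomorphic extension problems for Hölder functions between $L_p$ spaces, Mathematika 48 (2001), 253–271.

[15] A. Naor, Y. Peres, O. Schramm, S. Sheffield, Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces, Duke Math. J. 134 (2006), 165–197.

[16] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975), 326–350.

[17] G. Pisier, Holomorphic semi-groups and the geometry of Banach spaces, Ann. of Math. 115 (1982), 375–392.

[18] H.P. Rosenthal, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, Israel J. Math. 8 (1970), 273–303.

[19] M. Talagrand, Type, infratype and the Elton–Pajor theorem, Invent. Math. 107 (1992), 41–59.

[20] I.G. Tsar'kov, Smoothing of uniformly continuous mappings in $L_p$ spaces, Math. Notes 54 (1993), 957–967.
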